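\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsi\varepsilon

\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brac}[1]{{\left(#1\right)}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\floor}[1]{{\left\lfloor #1 \right\rfloor}}
\newcommand{\ceil}[1]{{\left\lceil #1 \right\rceil}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[On-line Interval Coloring with Small and Sparse Vectors]{Asymptotically Tight Bounds for On-line Interval Coloring with Small and Sparse Vectors}
\author{Claude}
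\date{Autonomous unpublished manuscript}

\begin{abstract}
We study on-line coloring of intervals that carry $d$-dimensional vectors of weights.
At every point, the vectors of one color must sum to at most $1$ in each coordinate.
Intervals have arbitrary lengths and arrive in arbitrary order.
The known lower bounds that are nearly linear in $d$ use weights close to $1$, and for sufficiently small weights the special case of vector bin packing has a constant competitive ratio.
We prove that for intervals the ratio remains linear.
For every $\epsi \in (0,\frac12)$, the competitive ratio with weights at most $\epsi$ lies between $d+1$ and $\frac{2d}{1-2\epsi}$.
The lower bound uses at most two nonzero weights per interval and holds for randomized algorithms.

For vectors with exactly $r \geq 2$ nonzero weights, all equal to $\frac1q$, we find the exact asymptotics when $q=1$ or $q$ is even.
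If $d$, $r$, $q$ are fixed and the load $m$ tends to infinity, the optimal number of colors is $\brac{\frac{3d}{r}+o(1)}m$ for $q=1$, and $\brac{\frac{2d}{r}+o(1)}m$ for even $q$.
It is attained by an algorithm that never looks at the vectors.
We also show that on-line vector load balancing of intervals on sufficiently many identical machines has competitive ratio $\Theta(d)$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{task} is a closed bounded interval of the real line together with a nonzero vector of \emph{weights} from $[0,1]^d$.
We call the coordinates $[d]=\set{1,\ldots,d}$ \emph{resources}, and a task \emph{uses} the resources in which its weight is positive.
The \emph{load} of a finite set of tasks is the largest total weight, in a single resource, of tasks with a common point.
A coloring of tasks is \emph{feasible} if every color class has load at most $1$, and a set of tasks is \emph{$m$-colorable} if it has a feasible coloring with $m$ colors.
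One can think of a color as a machine, and of a task as a reservation of some of its resources for a period of time.

The \emph{on-line $d$-dimensional interval coloring game} has two players.
Presenter reveals tasks one at a time, with no restriction on their lengths or positions.
Algorithm gives each task a permanent color before seeing the next one, keeps the coloring feasible, and tries to use few colors.
In the \emph{$(k,d)$ variant}, feasibility also requires that no point lies in more than $k$ tasks of one color.

For $S \subseteq [d]$, let $\one_S$ be the characteristic vector of $S$, and let $\one = \one_{[d]}$.
Given a nonempty family $\F$ of nonempty subsets of $[d]$ and an integer $q \geq 1$, the \emph{$(\F,q)$ game} is the $d$-dimensional game in which the only vectors allowed are $\frac1q\one_S$ for $S \in \F$.
In this game, each resource of a machine can be shared by $q$ tasks at a time.

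A strategy for Algorithm is \emph{$c$-competitive} if it uses at most $cm+b$ colors on every $m$-colorable input, where $b$ may depend on $d$ and the other parameters of the problem.
The \emph{competitive ratio} of the problem is the infimum of such $c$.
Lower bounds on this ratio apply also to the stricter definition with $b=0$.
For a randomized strategy, we count the expected number of colors on an input that does not depend on its random bits.

\subsection{Previous work}

Kierstead and Trotter~\cite{KT} settled the game with $d=1$ and all weights equal to $1$.
If at most $\omega$ intervals share a point, then Presenter can force $3\omega-2$ colors, and Algorithm needs no more.
Their algorithm first gives each interval a \emph{level} in $\set{1,\ldots,\omega}$, so that every point lies in at most two intervals of each level.
For $d=1$ and arbitrary weights, Narayanaswamy~\cite{Nar} and Azar et~al.~\cite{AFLN} gave a $10$-competitive algorithm, and Mikos~\cite{Mik} proved a lower bound of $4.1626$.

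Vector and cardinality constraints were introduced by Epstein and Levy~\cite{EL}.
Replacing each vector by its largest coordinate gives an $O(d)$-competitive algorithm.
The lower bounds that grow with $d$ come from \emph{vector bin packing}, the case in which all intervals coincide.
Azar et~al.~\cite{ACKS} encoded in it the graph coloring strategy of Halld\'orsson and Szegedy~\cite{HS}, and Balogh, Epstein and Levin~\cite{BEL} showed that the resulting bound $\Omega(d/\log^2 d)$ survives an additive constant.
The work closest to ours is by Gutowski and Mikos~\cite{GM}.
They combined this encoding with the strategy of Kierstead and Trotter, and forced $(5m-3)\frac{d}{\log d+3}$ colors in the $(k,d)$ variant on an $m\brac{\frac dk+\log d+3}$-colorable input.

These nearly linear bounds need tasks that fill almost all of some resource, and the positions of the intervals improve them only by a constant factor.
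With smaller weights, vector bin packing becomes much easier.
If the weights are at most $1/B$ for an integer $B \geq 2$, its ratio is at most $d^{1/(B-1)}$ up to logarithmic factors~\cite{ACKS}.
For sufficiently small weights, Azar, Cohen, Fiat and Roytman~\cite{ACFR} obtained a ratio arbitrarily close to $e$, and this is optimal as $d$ grows~\cite{ACR}.
A constant ratio for unit intervals with such weights follows: group the intervals $[x,x+1]$ by $\ceil{x}$, treat each group as a bin packing instance, and let groups of equal parity share their colors.
For general intervals with weights tending to zero, we know of no earlier lower bound that grows unboundedly with $d$.

\subsection{Our results}

We show that the positions of the intervals alone force a linear dependence on $d$.
Throughout the paper, let
\[
  \mu_1 = 3, \qquad \mu_q = 2 \quad \text{for } q \geq 2.
\]
Suppose that every task uses exactly $r \geq 2$ resources, each with weight $\frac1q$.
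Theorem~\ref{thm:uniform} says that Presenter can force $\brac{\mu_q\frac dr-o(1)}m$ colors with load $m$.
For $q=1$ and for even $q$ the leading constant is exact, and the matching algorithm ignores which resources a task uses.
For $r=2$, the same inputs are $(2m-1)$-colorable.
If the allowed pairs of resources form a graph, the competitive ratio equals its arboricity up to a constant factor (Theorem~\ref{thm:graph}).

For arbitrary vectors with weights at most $\epsi<\frac12$, the competitive ratio lies between $d+1$ and $\frac{2d}{1-2\epsi}$.
The lower bound is still $\frac{d+1}{\beta}$ if Algorithm may load its colors up to an integer $\beta$ (Theorem~\ref{thm:small}).
In the $(k,d)$ variant with $k \geq 4$ and weights at most $\epsi \leq \frac14$, the ratio is $\Theta(\min\set{d,\ceil{\epsi k}})$ (Theorem~\ref{thm:kd}).
Minimizing the maximum load on a fixed, sufficiently large number of machines has ratio $\Theta(d)$ (Theorem~\ref{thm:balance}).
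When all intervals coincide, that ratio is $\Theta(\log d/\log\log d)$, as shown by Im et~al.~\cite{IKKP}.

Our contribution is the lower bounds, and all of them hold for randomized strategies.
The upper bounds are applications of known algorithms.
The lower bounds require the load to be large in terms of the other parameters.
Their proof uses compactness and gives no explicit threshold.

The argument does not go through graph coloring.
In Section~\ref{sec:palettes} we allow colors with different capacities, and show that any successful strategy splits these capacities along any given chain of load bounds.
In Section~\ref{sec:cheapest} we apply this to an extremal strategy and obtain a system of linear inequalities.
The last two sections derive the results from this system.

\section{Coloring with palettes}\label{sec:palettes}

In this section and the next, we fix $d$, $\F$ and $q$, consider the $(\F,q)$ game, and count tasks instead of adding weights.
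Vectors are compared entrywise, and $0 \in \N$.

The \emph{profile} of a set of tasks is the vector in $\N^d$ whose $i$-th entry is the largest number of tasks that use resource $i$ and have a common point.
A \emph{palette} $R$ is a finite set of colors in which each color $c$ has a \emph{capacity} $R(c) \in \set{0,\ldots,q}^d$.
Palettes on the same set of colors are compared, added and subtracted entrywise.
A coloring \emph{respects} $R$ if it uses only the colors of $R$, and the tasks of each color $c$ have profile at most $R(c)$.
The colors of the original game have capacity $q\one$.

A palette $R$ \emph{suffices} for $\lambda \in \N^d$ if Algorithm has a deterministic strategy that respects $R$ on every finite sequence of tasks with profile at most $\lambda$.
This property is preserved when $R$ increases or $\lambda$ decreases.

To show that $R$ suffices, it is enough to give a separate strategy for each number of rounds.
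Indeed, call a position safe if, for every $n$, Algorithm can survive $n$ more rounds from it.
After any move of Presenter in a safe position, one of the finitely many colors works for infinitely many $n$, and so leads to a safe position.
Games of bounded length are determined.
Hence, if $R$ does not suffice for $\lambda$, then Presenter has a strategy that wins in a bounded number of rounds.

The first lemma disposes of randomization.
Repetition on disjoint regions was used against randomized interval coloring algorithms by Leonardi and Vitaletti~\cite{LV}.

\begin{lemma}\label{lem:random}
Suppose that $R$ does not suffice for $\lambda$, and let $\eta>0$.
There is a random finite sequence of tasks, always of profile at most $\lambda$, on which every randomized strategy fails to respect $R$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
A winning strategy for Presenter of bounded length produces only finitely many sequences $\sigma_1,\ldots,\sigma_J$, and every deterministic strategy fails on one of them.
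Choose $T$ of these sequences independently and uniformly, and present their translates one after another in disjoint regions.
Once the random bits of Algorithm and the earlier choices are fixed, Algorithm acts deterministically in the next region.
So it survives all regions with probability at most $(1-1/J)^T$, which is below $\eta$ for large $T$.
\end{proof}

Next we consider tasks that all use the same resources.
As in~\cite{KT}, Presenter builds many configurations side by side and picks a few that are colored alike.

\begin{lemma}\label{lem:single}
If $S \in \F$ and $R$ suffices for $N\one_S$, then
\[
  \sum_c \min_{i \in S} R(c)_i \geq \mu_q N - 2q.
\]
\end{lemma}

\begin{proof}
Presenter uses only the set $S$.
A point can then lie in at most $\min_{i\in S}R(c)_i$ tasks of color $c$.
For $q=1$, the lemma is the lower bound $3N-2$ of Kierstead and Trotter.
Let $q \geq 2$.
We may assume that $N \geq q$.

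For a colored set of tasks inside an open interval $Z$, call a point of $Z$ \emph{$c$-pure} if all tasks that contain it have color $c$.
An uncovered point is $c$-pure for every $c$.
Let $p_c$ be the largest number of tasks containing a $c$-pure point.
We prove the following by induction on $j=0,\ldots,N-q$.
In any open interval $Z$ that meets no earlier task, Presenter can achieve $\sum_c p_c \geq 2j$ with at most $q+j$ tasks at every point.
The case $j=N-q$ gives the lemma, and the case $j=0$ is trivial.

To pass from $j$ to $j+1$, Presenter applies the induction hypothesis in many bounded open intervals whose closures are disjoint and lie in $Z$.
There are finitely many possible vectors $(p_c)$, so eventually five of these intervals share one.
Call them $Z_1,\ldots,Z_5$, from left to right.
Presenter introduces the closure of $Z_1$, and it receives some color $c$.
In particular, $p_c+1 \leq q$.
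Let $x \in Z_3$ be a $c$-pure point that lies in $p_c$ tasks.
Presenter now introduces $[\inf Z_2,x]$ and $[x,\sup Z_4]$.
The point $x$ lies in $p_c+2 \leq q+1$ tasks, and every other point has gained at most one task.

Consider the new values of $(p_c)$ for the whole of $Z$.
No entry has decreased, since $Z_5$ is untouched.
If the last two tasks both receive $c$, then $x$ shows that $p_c$ has grown by $2$.
Otherwise, one of them receives a color $c' \neq c$.
Then $Z_2$ or $Z_4$ shows that $p_{c'}$ has grown by $1$, and $Z_1$ shows that $p_c$ has grown by $1$.
\end{proof}

The following splitting lemma is the main source of Presenter's power.
Its point is that a single sequence of palettes works for all pairs $a<b$ at once.

\begin{lemma}\label{lem:split}
Let $p \geq 1$, let $0=\Lambda_0 \leq \Lambda_1 \leq \ldots \leq \Lambda_p$ be vectors in $\N^d$, and let $R$ suffice for $\Lambda_p$.
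There are palettes $0=H_0 \leq H_1 \leq \ldots \leq H_p=R$ such that $H_b-H_a$ suffices for $\Lambda_b-\Lambda_a$ whenever $a<b$.
\end{lemma}

\begin{proof}
Fix a strategy $A$ that respects $R$ on all sequences of profile at most $\Lambda_p$.
A \emph{state} is a pair $\pi=(\sigma,Z)$, where $\sigma$ is such a sequence and $Z$ is a nonempty open interval that meets no task of $\sigma$.
A \emph{$t$-extension} of $\pi$ is a finite, possibly empty, sequence $\tau$ of tasks inside $Z$ with profile at most $\Lambda_t$.
A \emph{$t$-successor} of $\pi$ is a state $(\sigma\tau,Z')$, where $\tau$ is a $t$-extension and $Z' \subseteq Z$.

Define a palette $H_t(\pi) \leq R$ as follows.
Its entry for color $c$ and resource $i$ is the maximum, over all $t$-extensions $\tau$, of the number of tasks of $\tau$ that have a common point, use $i$, and get color $c$ when $A$ is run on $\sigma\tau$.

Tasks in disjoint regions do not add up in the profile.
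Therefore, a $t$-successor of a $t$-successor of $\pi$ is a $t$-successor of $\pi$, and $H_t(\pi') \leq H_t(\pi)$ for every $t$-successor $\pi'$ of $\pi$.
Also, an $s$-successor is a $t$-successor for $s \leq t$.

Start with any state $\pi_{p+1}$.
For $t=p,p-1,\ldots,0$, let $\pi_t$ be a $t$-successor of $\pi_{t+1}$ that minimizes the sum of the entries of $H_t(\pi_t)$.
Then $H_t(\cdot)$ is constant on the $t$-successors of $\pi_t$.
These include $\pi_0$ and all its $t$-successors.
Writing $H_t=H_t(\pi_0)$, we obtain $0=H_0 \leq \ldots \leq H_p \leq R$ and
\begin{equation}\label{eq:stable}
  H_t(\pi) = H_t \quad \text{for every $t$-successor $\pi$ of $\pi_0$.}
\end{equation}

Fix $a<b$ and $n$.
We give an $n$-round strategy that respects $H_b-H_a$ on inputs of profile at most $\Lambda_b-\Lambda_a$.
The strategy simulates $A$, starting in the state $\pi_0=(\sigma,Z)$.

Before the first round, choose $2^{2n}-1$ pairwise disjoint closed intervals of positive length in $Z$, called \emph{blocks}.
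Inside every block, choose disjoint open intervals, one for each pair $(c,i)$ of a color and a resource.
Go through all these open intervals in turn.
In the one for $(c,i)$, give $A$ a sequence of profile at most $\Lambda_a$ after which some point lies in $H_a(c)_i$ tasks that have color $c$ and use $i$.
This is possible by~\eqref{eq:stable}, because the tasks given so far and the next open interval form an $a$-successor of $\pi_0$.
Call all these tasks the \emph{base}.
The base has profile at most $\Lambda_a$.

During the game, map the endpoints of the real tasks to blocks in an order-preserving way.
A repeated endpoint keeps its block, and a new one takes the middle block of the gap in which it falls.
After $j$ endpoints every gap has at least $2^{2n-j}-1$ blocks, so there is room for all $2n$ endpoints.
The \emph{image} of a real task uses the same resources, and its interval is the convex hull of the blocks of the two endpoints.
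Give the image to $A$, and copy the answer to the real task.

Intervals have a common point exactly when their largest left endpoint is at most their smallest right endpoint.
Hence real tasks have a common point if and only if their images do, and in that case the images share an entire block.
It follows that the base and the images form a $b$-extension of $\pi_0$.
Suppose that $j$ real tasks of color $c$ use resource $i$ and have a common point.
In a block shared by their images, some point lies in $H_a(c)_i$ tasks of the base that have color $c$ and use $i$.
Thus $j+H_a(c)_i \leq H_b(c)_i$, as required.

Finally, replace $H_p$ by $R$.
This only enlarges the palettes $H_p-H_a$.
\end{proof}

\section{Cheapest palettes}\label{sec:cheapest}

Let $\Gamma=\set{0,\ldots,q}^d \setminus \set{0}$.
The \emph{census} of a palette $R$ is the vector $[R] \in \N^\Gamma$ that counts the colors of each nonzero capacity.
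For $\gamma \in \Gamma$, let $|\gamma|=\sum_i \gamma_i$.
For $x \in \R^\Gamma$ and $S \in \F$, put
\[
  w(x)=\sum_{\gamma \in \Gamma} x_\gamma\,|\gamma|, \qquad
  g_S(x)=\sum_{\gamma \in \Gamma} x_\gamma \min_{i \in S}\gamma_i .
\]
We call $w([R])$ the \emph{cost} of $R$.
Cost is additive under sums of palettes.
The norm $\|[R]\|_1$ is the number of nonzero colors of $R$, and $\|x\|_1 \leq w(x)$ for all $x \geq 0$.
Define
\[
  w^*=\liminf_{L \to \infty}\ \frac1L \min\set{w([R]) : R \text{ suffices for } L\one}.
\]
This number is finite, since $3dL$ colors of capacity $\one$ suffice for $L\one$ by~\cite{KT}.

\begin{theorem}\label{thm:linear}
There are nonnegative vectors $z_1,\ldots,z_d \in \R^\Gamma$ such that
\[
  \sum_{i=1}^d w(z_i)=w^* \qquad \text{and} \qquad \sum_{i \in S} g_S(z_i) \geq \mu_q \quad \text{for every } S \in \F .
\]
\end{theorem}

Informally, each unit of load on resource $i$ comes with a fixed stock $z_i$ of colors, and tasks that use $S$ can draw only on the stocks of the resources in $S$.
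The stock of $i$ does not depend on $S$, so its colors have to reserve capacity in many other resources.
We prove the theorem after two lemmas.

Let $X$ be the set of all limits of sequences $[R_n]/L_n$ in which $L_n \to \infty$, the palette $R_n$ suffices for $L_n\one$, and $w([R_n])/L_n \to w^*$.
The set $X$ is nonempty and bounded, and it is closed by a diagonal argument.
Its convex hull $\conv X$ is therefore compact.

Choose $z \in X$ with the largest $\|z\|_1$ and, subject to that, with the largest $\|z\|_2$.
Then $z$ is an extreme point of $\conv X$.
Indeed, suppose that $z$ is a convex combination of points of $X$ with positive coefficients.
All these points have the same $\ell_1$-norm as $z$, so none has a larger $\ell_2$-norm.
By strict convexity of $\|\cdot\|_2^2$, they all equal $z$.

\begin{lemma}\label{lem:average}
Let $N_n \to \infty$, and let $y_n$ be an average of finitely many vectors $[R]/N_n$, where each $R$ suffices for $N_n\one$.
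If $y_n \to y$, then $w(y) \geq w^*$.
If moreover $w(y)=w^*$, then $y \in \conv X$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $w^*$.
For the second, fix $\eta>0$ and measure distances in the $\ell_1$-norm.
Consider vectors $x=[R]/N$, where $R$ suffices for $N\one$.
There is $\delta>0$ such that $\dist(x,X) \leq \eta$ whenever $N \geq 1/\delta$ and $w(x) \leq w^*+\delta$.
Otherwise, counterexamples for $\delta \to 0$ would have a subsequence converging to a point of $X$.

Put $C=1+2w^*/\delta$.
If $w(x)>w^*+\delta$, then $\dist(x,X) \leq w(x)+w^* \leq C(w(x)-w^*)$.
For large $N$, every $x$ satisfies $C(w(x)-w^*) \geq -\eta$.
So, for large $N$, in both cases
\[
  \dist(x,X) \leq 2\eta + C\brac{w(x)-w^*}.
\]
The distance to $\conv X$ is a convex function.
Averaging and passing to the limit gives $\dist(y,\conv X) \leq 2\eta$, and $\eta$ was arbitrary.
\end{proof}

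The next lemma uses both steps in the choice of $z$.
The first step ensures that Lemma~\ref{lem:split} divides almost no colors.
The second ensures that parts responsible for a multiple of $\one$ have, on average, the same mixture of colors as the whole palette.

\begin{lemma}\label{lem:rigid}
Let $P \geq 1$, and let $0=\Lambda_0 \leq \ldots \leq \Lambda_p=P\one$ be distinct vectors in $\N^d$.
There are vectors $Y_0 \leq \ldots \leq Y_p$ in $\R^\Gamma$ such that, for all $a<b$:
\begin{enumerate}
  \item[(a)] if $\Lambda_b-\Lambda_a=t\one$, then $Y_b-Y_a=tz$;
  \item[(b)] if $\Lambda_b-\Lambda_a=\one_S$ and $S \in \F$, then $g_S(Y_b-Y_a) \geq \mu_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the chain periodically by $\Lambda_{a+p}=\Lambda_a+P\one$.
Take a sequence of integers $L \to \infty$ and palettes $R$ such that $R$ suffices for $L\one$ and $[R]/L \to z$.
All limits in this proof are along this sequence.
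Let $N=\lfloor\sqrt L\rfloor$ and $M=\floor{L/(NP)}$.
Then $N,M \to \infty$ and $L/((M-1)N) \to P$.

Apply Lemma~\ref{lem:split} to $R$ and the chain $N\Lambda_0 \leq \ldots \leq N\Lambda_{Mp}$, obtaining palettes $0=H_0 \leq \ldots \leq H_{Mp}=R$.
For $0 \leq a \leq p$ and $a<b \leq a+p$, define
\begin{equation}\label{eq:y}
  y(a,b)=\lim\ \frac{1}{(M-1)N}\sum_{s=0}^{M-2}\,[H_{sp+b}-H_{sp+a}].
\end{equation}
The palettes in this sum add up to at most $R$.
So the averages are bounded, all the limits exist after passing to a subsequence, and $w(y(a,b)) \leq Pw^*$.
Each palette in the sum suffices for $N(\Lambda_b-\Lambda_a)$.

Say that a color $c$ is \emph{cut at $j$} if $H_j(c)$ is neither $0$ nor $R(c)$.
We claim that only $o(L)$ colors are cut anywhere.
Fix $a \in \set{0,\ldots,p-1}$.
The palette $R$ is the sum of two \emph{outer} parts, $H_a$ and $R-H_{(M-1)p+a}$, and of the $M-1$ \emph{inner} parts that appear in the definition of $y(a,a+p)$.
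Each inner part suffices for $NP\one$.
By Lemma~\ref{lem:average},
\[
  w(y(a,a+p))=Pw^* \qquad \text{and} \qquad \tfrac1P\, y(a,a+p) \in \conv X .
\]
By the first relation, the outer parts have cost $o(L)$, and hence $o(L)$ nonzero colors.
By the second, $\|y(a,a+p)\|_1 \leq P\|z\|_1$.
So the numbers of nonzero colors in all the parts add up to at most $\|z\|_1L+o(L)$.
On the other hand, $R$ has $\|z\|_1L+o(L)$ nonzero colors, and each of them is nonzero in at least one part.
A color cut at one of the indices $a,a+p,\ldots,a+(M-1)p$ is nonzero in at least two parts.
Thus there are $o(L)$ such colors.
Summing over the $p$ values of $a$ proves the claim.

A single color is nonzero in at most $dq$ of the palettes in any sum~\eqref{eq:y}.
We may therefore delete all cut colors without changing any of the limits.
Every remaining nonzero color jumps from $0$ to its full capacity at a single index, so now $[H_j-H_i]=[H_j]-[H_i]$ for all $i \leq j$.
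Since the outer parts are negligible, we obtain
\begin{equation}\label{eq:add}
  y(a,b)+y(b,b')=y(a,b') \qquad \text{and} \qquad y(a,a+p)=Pz,
\end{equation}
where $0 \leq a<p$, and $a<b<b' \leq a+p$ in the first identity.

Put $Y_0=0$ and $Y_b=y(0,b)$ for $1 \leq b \leq p$.
Then $Y_b-Y_a=y(a,b) \geq 0$ for $0 \leq a<b \leq p$.
Property (b) follows by applying Lemma~\ref{lem:single} to each palette in~\eqref{eq:y}, as $2q/N \to 0$.

For (a), the case $t=P$ is contained in~\eqref{eq:add}.
Let $0<t<P$.
Then $\Lambda_{a+p}-\Lambda_b=(P-t)\one$, and~\eqref{eq:add} gives
\[
  z=\frac tP\cdot\frac{y(a,b)}{t}+\frac{P-t}{P}\cdot\frac{y(b,a+p)}{P-t}.
\]
By Lemma~\ref{lem:average}, the value of $w$ is at least $w^*$ on both $y(a,b)/t$ and $y(b,a+p)/(P-t)$.
Since $w(z)=w^*$, both values equal $w^*$, and so both vectors lie in $\conv X$.
As $z$ is an extreme point, $y(a,b)=tz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
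Fix $T \geq 1$ and let $U=\set{0,\ldots,T}^d$.
List all pairs $u \leq v$ of points of $U$ as $(u_j,v_j)$, where $0 \leq j<J$.
Concatenate the chains
\[
  jT\one \ \leq\ jT\one+u_j \ \leq\ jT\one+v_j \ \leq\ (j+1)T\one ,
\]
remove repeated points, and apply Lemma~\ref{lem:rigid} to the resulting chain $(\Lambda_a)$.
For $u \in U$, choose an index $a$ and an integer $t$ with $\Lambda_a=u+t\one$, and set
\[
  \nu(u)=Y_a-tz .
\]
By (a), this does not depend on the choice, and $\nu(u+\one)=\nu(u)+z$ whenever both points lie in $U$.
Every pair $u \leq v$ occurs in the chain with a common shift.
Hence $\nu$ is nondecreasing on $U$, and (b) gives $g_S(\nu(v)-\nu(u)) \geq \mu_q$ whenever $v-u=\one_S$ and $S \in \F$.

Let $B=\set{0,\ldots,T-1}^d$.
For every $S \subseteq [d]$, define
\[
  \Phi_T(S)=\frac{1}{|B|}\sum_{u \in B}\brac{\nu(u+\one_S)-\nu(u)} .
\]
Then $0 \leq \Phi_T(S) \leq \Phi_T([d])=z$, and $g_S(\Phi_T(S)) \geq \mu_q$ for $S \in \F$.

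Let $i \notin S$.
The vectors $\Phi_T(\set{i})$ and $\Phi_T(S \cup \set{i})-\Phi_T(S)$ are the averages of $\nu(u+\one_{\set{i}})-\nu(u)$ over $u \in B$ and over $u \in B+\one_S$, respectively.
Every term lies between $0$ and $z$, because its two arguments lie between $u'$ and $u'+\one$ for some $u' \in B$.
The two boxes share at least a $1-d/T$ fraction of their points.
So the two averages differ entrywise by at most $\frac dT z$.

Let $T \to \infty$ along a subsequence on which $\Phi_T$ converges to a function $\Phi$.
Then $\Phi(S)=\sum_{i \in S}\Phi(\set{i})$ for all $S$, and the vectors $z_i=\Phi(\set{i})$ have the required properties.
\end{proof}

\section{Interval coloring with sparse vectors}\label{sec:sparse}

We first put Theorem~\ref{thm:linear} in the form in which it is used.
Let $K(L)$ be the least number of colors of capacity $q\one$ that suffice for $L\one$ in the $(\F,q)$ game.
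Suppose that a number $\theta>0$ satisfies
\begin{equation}\label{eq:theta}
  \sum_{S \in \F:\ i \in S}\ \min_{j \in S}\gamma_j \leq \theta\,|\gamma| \qquad \text{for all } i \in [d] \text{ and } \gamma \in \Gamma .
\end{equation}
Adding the inequalities of Theorem~\ref{thm:linear} over $S \in \F$ gives $\mu_q|\F| \leq \theta w^*$.
A color of capacity $q\one$ costs $dq$.
Therefore, as $L \to \infty$,
\begin{equation}\label{eq:main}
  K(L) \geq \brac{\frac{\mu_q|\F|}{\theta d}-o(1)}\frac Lq .
\end{equation}

We may name the colors of Algorithm in order of first use.
Thus Presenter can force $K(L)$ colors with profile at most $L\one$, that is, with load at most $L/q$.
By Lemma~\ref{lem:random}, a suitable random input does the same to every randomized strategy with probability arbitrarily close to $1$.
The off-line colorings below exist for all inputs with the given profile.
So all the lower bounds that follow extend to randomized strategies.

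\begin{theorem}\label{thm:uniform}
Let $d \geq r \geq 2$, $q \geq 1$, $\eta>0$, and let $\F$ consist of all $r$-element subsets of $[d]$.
For every sufficiently large integer $m$, there is a strategy for Presenter that forces at least $\brac{\mu_q\frac dr-\eta}m$ colors in the $(\F,q)$ game with load at most $m$.

If $q=1$ or $q$ is even, then there is a strategy for Algorithm that does not look at the vectors and uses at most $\ceil{\mu_q\frac dr m}$ colors on every input of load at most $m$.
\end{theorem}

\begin{proof}
A minimum is at most a weighted average.
So, for $i \in S \in \F$,
\[
  \min_{j \in S}\gamma_j \leq \frac1d\,\gamma_i+\frac{d-1}{d(r-1)}\sum_{j \in S \setminus \set{i}}\gamma_j .
\]
There are $\binom{d-1}{r-1}$ sets $S$ that contain $i$, and each $j \neq i$ lies in a fraction $\frac{r-1}{d-1}$ of them.
Hence~\eqref{eq:theta} holds with $\theta=\frac1d\binom{d-1}{r-1}$.
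Then $\frac{|\F|}{\theta d}=\frac dr$, and the lower bound is~\eqref{eq:main} with $L=qm$.

If the load is at most $m$, then at most $\omega=\floor{dqm/r}$ tasks share a point.
For $q=1$, Algorithm runs the algorithm of Kierstead and Trotter on the intervals and uses at most $3\omega-2$ colors.
For even $q$, it computes their levels and gives one color to each group of $q/2$ consecutive levels.
Every point then lies in at most $q$ tasks of one color, and at most $\ceil{2\omega/q}$ colors are used.
\end{proof}

For odd $q \geq 3$, groups of $(q-1)/2$ levels match the lower bound up to the factor $\frac{q}{q-1}$.

When every task uses two resources, an input of load at most $m$ is $(2m-1)$-colorable.
To see this, color the tasks greedily in order of left endpoints.
All earlier tasks that meet the current one contain its left endpoint, and at that point each of its two resources is full in at most $m-1$ colors.

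For a simple graph $G$ with at least one edge, let $a(G)$ be the maximum of $\frac{|E(G')|}{|V(G')|-1}$ over its subgraphs $G'$ with at least two vertices.
By the theorem of Nash-Williams~\cite{NW}, the \emph{arboricity} of $G$, which is the least number of forests that partition its edges, equals $\ceil{a(G)}$.

\begin{theorem}\label{thm:graph}
Let $G$ be a simple graph on $[d]$ with at least one edge, and let $q \geq 1$, $\eta>0$.
For every sufficiently large integer $m$, there is a strategy for Presenter that forces at least $(\mu_q\,a(G)-\eta)m$ colors in the $(E(G),q)$ game with load at most $m$.
The competitive ratio of this game lies between $a(G)$ and $6\ceil{a(G)}$.
\end{theorem}

\begin{proof}
For the lower bound, pass to a subgraph that attains $a(G)$, and let $d$ be its number of vertices.
The case $r=2$ of the previous proof shows that~\eqref{eq:theta} holds with $\theta=\frac{d-1}{d}$.
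Now apply~\eqref{eq:main} with $L=qm$.
The input is $(2m-1)$-colorable, so the ratio is at least $\mu_q\,a(G)/2 \geq a(G)$.

For the upper bound, root the trees of each of the $\ceil{a(G)}$ forests and divide their edges by the parity of depth.
This gives $2\ceil{a(G)}$ forests of vertex-disjoint stars.
On an input of load at most $m$, at most $qm$ tasks of one star share a point.
As in the previous proof, they can be colored on-line with $3m$ colors, since $q/\floor{q/2} \leq 3$ for $q \geq 2$.
The stars of one forest use disjoint resources, so they can share these colors.
\end{proof}

For $G=K_{n,n}$ and $q=1$, the game is routing in a three-stage Clos network with $n$ input switches, $n$ output switches, and $m$ ports on each of them.
The colors are the middle switches.
If calls are routed when they start, then $2m-1$ middle switches are enough~\cite{Clos}.
If they are booked in arbitrary order and routed at the time of booking, then Theorem~\ref{thm:graph} shows that more than $\frac32nm$ are needed, once $m$ is large in terms of $n$.

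\section{Interval coloring with small vectors}\label{sec:small}

The upper bounds in this section use the weighted levels of Narayanaswamy~\cite{Nar} and Azar et~al.~\cite{AFLN}.
We include the short proof for the parameters that we need.

\begin{lemma}\label{lem:levels}
Let $h,s>0$.
Intervals with sizes in $(0,s]$ can be assigned levels on-line so that, at every point, the intervals of one level have total size at most $2(h+s)$.
If the total size of all intervals is at most $W$ at every point, then all levels lie in $\set{1,\ldots,\ceil{W/h}}$.
\end{lemma}

\begin{proof}
Give a new interval $I$ the least level $j \geq 1$ such that, at every point of $I$, the total size of $I$ and the earlier intervals of level at most $j$ is at most $jh$.
Clearly $j \leq \ceil{W/h}$.
By minimality, $I$ contains a point, its \emph{witness}, at which the earlier intervals of level less than $j$ have total size at least $(j-1)h-s$.
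Applying the rule to the last interval of level $j$ that contains this witness, we see that level $j$ has total size at most $h+s$ there.
An interval of level $j$ that contains a point $x$ also contains the nearest witness of level $j$ on the left of $x$ or the nearest one on the right, where $x$ itself counts on both sides.
This gives the bound $2(h+s)$.
\end{proof}

\begin{theorem}\label{thm:small}
Let $d,\beta \geq 1$ be integers, and let $0<\epsi<\frac12$ and $\eta>0$.
For every sufficiently large integer $m$, there is a strategy for Presenter that forces at least $\brac{\frac{d+1}{\beta}-\eta}m$ colors in the $d$-dimensional game on an $m$-colorable input, even if the color classes of Algorithm may have load $\beta$.
Every task has at most two nonzero weights, and all weights are at most $\epsi$.

The competitive ratio of the $d$-dimensional game with weights at most $\epsi$ lies between $d+1$ and $\frac{2d}{1-2\epsi}$.
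\end{theorem}

\begin{proof}
Let $\F$ consist of all subsets of $[d]$ of size $1$ or $2$, so that $|\F|=\binom{d+1}{2}$.
The left side of~\eqref{eq:theta} equals $\sum_j \min(\gamma_i,\gamma_j)$, so we can take $\theta=1$.
For every $q \geq 2$, inequality~\eqref{eq:main} becomes
\begin{equation}\label{eq:pairs}
  K(L) \geq (d+1-o(1))\frac Lq .
\end{equation}

For the off-line coloring, we use a theorem of Antoniadis et~al.~\cite[Theorem~1]{AHLMS}: every finite family of intervals has an $m$-coloring in which, at every point, the numbers of intervals of any two colors differ by at most one.
Apply it separately to the tasks of each $S \in \F$.
Each resource lies in $d$ members of $\F$.
Thus a set of tasks of profile at most $L\one$ splits into $m$ classes, each of profile at most
\begin{equation}\label{eq:offline}
  \brac{\frac Lm+d}\one .
\end{equation}

Choose an integer $Q>\max\set{d,\ 1/\epsi,\ d(d+1)/\eta}$.
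Presenter uses the vectors $\frac1Q\one_S$ for $S \in \F$, and keeps the profile at most $L\one$, where $L=(Q-d)m$.
By~\eqref{eq:offline}, the input is $m$-colorable.
The colors of Algorithm have capacity $q\one$ with $q=\beta Q$.
By~\eqref{eq:pairs}, Presenter forces at least
\[
  \brac{\frac{d+1}{\beta}\brac{1-\frac dQ}-o(1)}m
\]
colors, which is at least $\brac{\frac{d+1}{\beta}-\eta}m$ for large $m$.
The case $\beta=1$ gives the lower bound on the ratio.

For the upper bound, let the size of a task be its largest weight.
On an $m$-colorable input, the total size at a point is at most $dm$.
Apply Lemma~\ref{lem:levels} with $s=\epsi$ and $h=\frac12-\epsi$, and use the levels as colors.
\end{proof}

We end with two related problems.
The first is the $(k,d)$ variant studied in~\cite{EL,GM}, restricted to small weights.

\begin{theorem}\label{thm:kd}
Let $d \geq 1$, $k \geq 4$, $0<\epsi \leq \frac14$, and put $D=\min\set{d,\ceil{\epsi k}}$.
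The competitive ratio of the $(k,d)$ variant with weights at most $\epsi$ lies between $\max\set{1,\frac{D-1}{2}}$ and $4(D+1)$.
\end{theorem}

\begin{proof}
The lower bound is trivial for $D \leq 3$.
Otherwise, apply Theorem~\ref{thm:uniform} to $D-1$ resources, with $r=2$ and $q=\ceil{1/\epsi}$.
Presenter forces $(D-1-o(1))m$ colors, and the tasks split into $2m-1$ classes of load at most $1$.
In such a class, at most $(D-1)q/2 \leq \epsi k \cdot \frac1\epsi = k$ tasks share a point.
So the cardinality constraint holds as well.

For the upper bound, let the size of a task be the maximum of $1/k$ and its largest weight.
Sizes are at most $\frac14$, and a class of total size at most $1$ at every point is feasible.
Conversely, the total size of a feasible class at a point is at most $d+1$, and also at most $\ceil{\epsi k}$.
Apply Lemma~\ref{lem:levels} with $h=s=\frac14$ and $W=(D+1)m$.
\end{proof}

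In \emph{on-line vector load balancing of intervals}, there is a fixed number $n$ of colors, or machines, and no feasibility constraint.
Tasks again arrive in arbitrary order, and Algorithm minimizes the largest load of a machine.
The competitive ratio compares this load with the off-line optimum, with no additive constant.

\begin{theorem}\label{thm:balance}
For every $d \geq 1$, $\eta>0$, and all sufficiently large $n$, the competitive ratio of on-line $d$-dimensional vector load balancing of intervals on $n$ machines is at least $d+1-\eta$, even if all weights are $0$ or $1$ and every task uses at most two resources.
For every $n$ and arbitrary vectors, the ratio is at most $8(d+1)$.
\end{theorem}

\begin{proof}
Fix an integer $t \geq 2$ with $\frac{(d+1)t}{t+d}>d+1-\eta$, and put $q=(d+1)t-1$.
By~\eqref{eq:pairs}, we have $K(tn)>n$ for large $n$.
So, with vectors $\one_S$ for $1 \leq |S| \leq 2$ and profile at most $tn\one$, Presenter forces load at least $q+1=(d+1)t$ on some machine.
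By~\eqref{eq:offline}, the optimum is at most $t+d$.

For the upper bound, let the size of a task be its largest weight.
When a task arrives, let $s$ be the largest size and $W$ the largest total size at a point, both taken over all tasks so far, including the new one.
The number $V=\max\set{s,\frac{W}{dn}}$ never decreases and is at most the optimum.
Put the task in phase $j \in \mathbb{Z}$ if $2^{j-1}<V \leq 2^j$.
Within phase $j$, apply Lemma~\ref{lem:levels} with sizes at most $2^j$ and $h=d2^j$.
It uses at most $n$ levels, which we take as the machines.
Phase $j$ adds at most $2(d+1)2^j$ to the load of a machine.
The sum over all phases is at most $8(d+1)$ times the final value of $V$.
\end{proof}

\end{document}
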